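\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Sbar}{\bar S}
\newcommand{\Dbar}{\bar\Delta}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\ES}{ES}

\title{Comparing expected shortfall forecasts:\\
how far auxiliary forecasts can remove the asymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

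\begin{document}
\maketitle

\begin{abstract}
Coelho (2026) showed that, when value-at-risk (VaR) and expected shortfall
(ES) forecasts are compared by a Fissler--Ziegel score, the forecaster with
the less conservative ES cannot be certified as better unless something is
assumed about the loss tail. We ask whether another score, or further
forecasts reported alongside, would remove this asymmetry. Over a
nonparametric class of loss distributions, we allow any report of finitely
many numbers that determines ES and is continuous under mixing, and any
strictly consistent score whose expectation is continuous in the report. No
such choice removes the asymmetry. Every open set of reports contains a pair
in which the less conservative forecast cannot be certified, even when it is
exactly right, and the pairs that can be compared in both directions form a
meagre set. With two numbers, every pair with different ES is affected. A
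third number, however, changes which pairs are affected. For losses with
positive VaR we give an explicit strictly consistent score for VaR, ES and a
tail scale, whose differences are bounded whenever two forecast
distributions differ only in scale. Such forecasters can be compared in both
directions, over all days, with no assumption on the tail. Within the class
above, three numbers and homogeneity of degree one are the least for which
this is possible. Finitely many numbers also suffice for any compact, smooth
and identifiable parametric family of forecast distributions.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Expected shortfall (ES) is forecast together with value-at-risk (VaR),
because the pair has strictly consistent scores while ES alone has none
\citep{fissler2016}. Comparative backtests rank two forecasters by the
average difference of such a score \citep{nolde2017}. For a loss $y$, a tail
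probability $\tau$ and forecasts $0<v\le e$ of VaR and ES, the usual choice
is the FZ0 loss \citep{patton2019},
\begin{equation}
 \frac1e\Bigl\{v+\frac{(y-v)_+}{\tau}\Bigr\}+\log e-1 .
 \label{eq:fz0}
\end{equation}

\citet{coelho2026} pointed out that these comparisons work in one direction
only. The slope of \eqref{eq:fz0} at large losses is $1/(\tau e)$, so a
single large loss can cost the forecaster with the smaller ES arbitrarily
more than its rival. No sample excludes such a loss, and therefore no valid
test can show that this forecaster is better
\citep[Proposition~5]{coelho2026}. For two volatility models the effect is
severe. Each has the smaller ES on some days, so neither can be shown to be
better over the whole period.

A supervisor is free to choose the score, and also to ask for more than two
numbers. Since one auxiliary forecast was enough to make ES elicitable, one
may hope that a few more would make it comparable in both directions. This
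paper determines how much can be gained in this way. Throughout, a
\emph{report} is a finite list of numbers from which ES can be recovered.
The lower bounds assume that the report and the expected score are
continuous (Condition~\ref{cond:cont}).

We make three contributions.
\begin{enumerate}
\item \emph{No finite report removes the asymmetry}
(Section~\ref{sec:finite}). Whatever the report and the strictly consistent
score, every open set of reports contains a pair for which the score
difference grows at least linearly, along a sequence of losses, against the
less conservative ES. The pairs with bounded score difference form a meagre
set. We assume no differentiability, no convexity of the score and no
identification function.
\item \emph{Two numbers leave no freedom} (Section~\ref{sec:two}). A report
of two numbers is a relabelling of (VaR, ES), and then the less conservative
ES is uncertifiable in every pair.
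\item \emph{Three numbers suffice for forecasters who differ in scale}
(Section~\ref{sec:three}). We construct a strictly consistent score for
three numbers whose slope at large losses depends on the shape of the
forecast tail and not on its level. Two volatility models with zero mean and
the same innovation law can then be compared in both directions with no tail
assumption. The score is homogeneous of degree one, and no smaller degree
works with any finite report. Section~\ref{sec:param} gives a second
construction, for compact smooth parametric families.
\end{enumerate}
Proofs are in the Appendix.

\paragraph{Related work.}
The closest result is that of \citet{coelho2026}, who proves the
impossibility for \eqref{eq:fz0} and notes that the differences are
unbounded for all scores in the characterization of \citet{fissler2016}. The
step from an unbounded difference to the absence of a test is the argument
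of \citet{bahadur1956}. That ES is not robust, while trimmed versions of it
are, is well known \citep{cont2010}, and \citet{fissler2021} give scores for
the trimmed version. Lack of robustness does not settle our question,
because ES is a function of the tail quantile function, which has a strictly
consistent score with bounded differences (Section~\ref{sec:finite}).
\citet{frongillo2021} study how many numbers are needed to elicit a
functional, and find two for ES. Their lower bounds rest on identifiability,
meaning that level sets are cut out by finitely many linear constraints.
Such constraints are derived by \citet{steinwart2014} for continuous scalar
functionals and by \citet{finocchiaro2021} for convex scores.
Lemma~\ref{lem:flat} derives them, for a dense set of reports, from
continuity alone and in any dimension. It uses the Borsuk--Ulam theorem much
as lower bounds for nonlinear widths do \citep{devore1989}.
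\citet{brehmer2019} show that tail indices and similar functionals have
infinite elicitation complexity. ES has finite complexity, and the
obstruction here comes from asking for bounded differences. Our
three-number score combines the minimization formula of
\citet{rockafellar2002}, in the form used for tail functionals by
\citet{fissler2024}, with an auxiliary scale in the manner of
\citet{huber1981}. To our knowledge the impossibility for general reports
and both constructions are new.

\section{Reports, scores and what can be certified}
\label{sec:setup}

We work with losses, the negatives of the returns used in
\citep{coelho2026}, and fix $\tau\in(0,1/2)$. Let $\PP_1$ be the class of
laws with a finite mean whose $(1-\tau)$-quantile is unique and positive.
For $P\in\PP_1$ this quantile is $\VaR(P)$, and $\ES(P)$ is the average of
the quantile function over $(1-\tau,1)$. Then \citep{rockafellar2002}
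\begin{equation}
 \ES(P)=\min_v\{v+\tau^{-1}\E_P(y-v)_+\},
 \label{eq:ru}
\end{equation}
and the minimum is attained only at $\VaR(P)$. A smaller ES forecast is
\emph{less conservative}.

The constructions will be valid on all of $\PP_1$. The lower bounds are
stronger on a smaller class. Fix any law $P_0$ with a finite mean and a
continuous positive density on $\R$. Let $\PP_0\subset\PP_1$ consist of the
laws $P$ with $P(y>0)>\tau$ whose density relative to $P_0$ is bounded and
bounded away from zero. If $P_0$ is normal, all these laws have Gaussian
tails, so that moments of any order may be reported.

A \emph{report of $k$ numbers} is a map $\Gamma:\PP_0\to\R^k$ such that
$\ES(P)$ is a function of $\Gamma(P)$. We write $\A=\Gamma(\PP_0)$, with the
topology inherited from $\R^k$, and $e(a)$ for the ES implied by $a\in\A$.
Nothing is assumed about the function $e$. A score $S(a,y)$ is
\emph{strictly consistent} if $\Sbar(a,P)=\E_PS(a,y)$ is finite and, for
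every $P\in\PP_0$, is minimized over $a\in\A$ at $\Gamma(P)$ only.

\begin{condition}[Continuity]
\label{cond:cont}
The score $S$ is strictly consistent for a report $\Gamma$ of $k$ numbers,
and
\begin{enumerate}
\item for any $P_1,\ldots,P_m\in\PP_0$, the report $\Gamma(\sum_iw_iP_i)$ is
 continuous in the mixture weights $(w_1,\ldots,w_m)$;
\item for every $P\in\PP_0$, the expected score $\Sbar(\cdot,P)$ is
 continuous on $\A$.
\end{enumerate}
\end{condition}

Item~1 holds for any list of quantiles, expected shortfalls, expectiles and
finite moments. Some condition of this kind is unavoidable. Otherwise the
whole distribution could be encoded in one real number and scored by a
bounded strictly proper rule.

When forecaster $A$ reports $a$ and forecaster $B$ reports $b$, put
\[
 d_{a,b}(y)=S(a,y)-S(b,y),
\]
so that a negative mean favours $A$. We call $a$ \emph{uncertifiable against
$b$} if $d_{a,b}$ is not essentially bounded above, with respect to Lebesgue
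measure. We call the pair \emph{comparable} if $d_{a,b}$ is essentially
bounded on both sides. The next lemma justifies the first term. It is
Proposition~5 of \citet{coelho2026}, stated for a general score and for
forecasts that may change over time.

\begin{lemma}[One unbounded day blocks certification]
\label{lem:block}
Fix reports $a_t,b_t$ for $t=1,\ldots,T$, and suppose that $a_t$ is
uncertifiable against $b_t$ for at least one $t$. Let the losses be
independent with laws in $\PP_0$. If a test rejects with probability at most
$\delta$ whenever $\sum_t\E\,d_{a_t,b_t}(y_t)\ge0$, then it rejects with
probability at most $\delta$ under all such laws. If the reports do not
depend on $t$, the same holds with i.i.d.\ losses throughout.
\end{lemma}

In the other direction, a difference that is bounded above at every loss can
be handled by the confidence sequence of \citep{coelho2026}, as in
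Corollary~\ref{cor:certify} below.

\section{No finite report removes the asymmetry}
\label{sec:finite}

\begin{theorem}[Lower bound for every report and score]
\label{thm:finite}
Assume Condition~\ref{cond:cont}, with any finite $k$, and let
$U\subseteq\A$ be nonempty and open. There is a report $b\in U$ with the
following properties.
\begin{enumerate}
\item Some $P\in\PP_0$ with $\Gamma(P)\in U\setminus\{b\}$ is a limit in
 total variation of laws in $\PP_0$ for which $b$ is the correct report.
\item There are $a\in U$ with $e(a)<e(b)$ and $c>0$ such that
 \begin{equation}
  \E_{P_0}[d_{a,b}(y)\mid n<y\le n+1]\ge cn
  \quad\text{for infinitely many positive integers }n.
  \label{eq:growth}
 \end{equation}
 In particular, $a$ is uncertifiable against $b$.
\end{enumerate}
\end{theorem}

Since $a\in\A$, there is a law under which $a$ is exactly right and $b$
overstates ES. By Lemma~\ref{lem:block}, no valid test has power against
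$b$ in favour of $a$ under that law, at any sample size. Item~1 concerns
backtests of a single forecaster: under $P$ the report $b$ is wrong, yet a
valid test of its correctness rejects it with probability at most the level.

The growth rate in \eqref{eq:growth} also limits what a cap on losses can
achieve. There are arbitrarily large $M$ with $d_{a,b}(M)\ge cM/2$. A law
with mean difference $-\Delta$ enters the null hypothesis once a mass of at
most $2\Delta/(cM)$ is moved to $M$. A test valid for all losses bounded by
such an $M$ therefore still needs of order $M/\Delta$ rounds, as it does
under \eqref{eq:fz0}.

\begin{corollary}[Comparable pairs are exceptional]
\label{cor:meagre}
Under Condition~\ref{cond:cont}, the comparable pairs form a countable union
of closed nowhere dense subsets of $\A\times\A$.
\end{corollary}

The proof of Theorem~\ref{thm:finite} adds a rare large loss to a law and
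compensates in the body of the distribution, so that the report does not
change. This requires level sets that extend far in all but finitely many
directions. The following lemma provides them. Let $\V$ be the vector space
of signed measures with total mass zero and a bounded density relative to
$P_0$.

\begin{lemma}[Flat level sets are dense]
\label{lem:flat}
Under Condition~\ref{cond:cont}, every nonempty open $U\subseteq\A$ contains
a report $b$ such that
\[
 \Gamma^{-1}(b)=\PP_0\cap(Q+N)
\]
for some $Q\in\PP_0$ and some linear subspace $N$ of $\V$ of codimension at
most $k$.
\end{lemma}

\paragraph{Scope of the theorem.}
The report $b$ cannot be prescribed. Take $P_0$ normal and report
$(\VaR,\ES,\max\{\E y^2,1\})$. The level sets with last coordinate $1$ are
closed in total variation, by uniform integrability, so item~1 fails for
them.

Finiteness of $k$ is essential. If a forecaster reports the entire quantile
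function $q$ on $(1-\tau,1)$, the integrated quantile score
\citep{gneiting2011}
\[
 \int_{1-\tau}^1\bigl\{(1-u)q(u)+(y-q(u))_+\bigr\}\,du
\]
is strictly consistent, and $q$ determines ES. Its differences are bounded
by $\int_{1-\tau}^1|q_A-q_B|$, because the integrand is $1$-Lipschitz in
$q(u)$.

Finally, apart from the inequality $e(a)<e(b)$, the proof uses only that ES
is finite and at least the mean. The remaining conclusions therefore hold
for reports that determine the mean, an upper expectile, or a spectral risk
measure that is finite on $\PP_0$.

\section{Two numbers}
\label{sec:two}

Theorem~\ref{thm:finite} produces uncertifiable pairs in every open set.
With two numbers, all pairs with different ES are of this kind.

\begin{theorem}[Two numbers leave no freedom]
\label{thm:two}
Under Condition~\ref{cond:cont}, $k\ge2$. If $k=2$, then $\Gamma$ has the
same level sets in $\PP_0$ as $(\VaR,\ES)$. Moreover, whenever $a,b\in\A$
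and $e(a)<e(b)$, there are $c_1>0$ and $c_0,z\in\R$ such that
$d_{a,b}(y)=c_0+c_1y$ for almost every $y>z$.
\end{theorem}

For the scores characterized by \citet{fissler2016}, the last statement is
the observation in \citep[Section~6]{coelho2026}. The theorem shows that it
does not depend on the differentiability assumptions of that
characterization, or on the choice of the second number. We need it to show
that the construction of the next section is minimal.

\section{Three numbers}
\label{sec:three}

\subsection{The score}

For forecasts $v,e,s>0$, put $\theta=s/(e+s)$ and
\[
 h(z)=\frac{z^2}{z+s}+\frac s4+\frac{\theta^2z+(1-\theta)^2s}{2},\qquad z>0 .
\]
Define
\begin{equation}
 S(v,e,s;y)=h(v)+\frac1\tau\bigl\{h(\max\{y,v\})-h(v)\bigr\}.
 \label{eq:score}
\end{equation}
For $P\in\PP_1$, let the \emph{tail variable} $Y$ be the quantile function
of $P$ evaluated at a uniform point of $(1-\tau,1)$, so that $\E Y=\ES(P)$.
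The third number will be the \emph{tail scale} $s(P)$, defined by
\begin{equation}
 \E\Bigl(\frac{Y}{Y+s}\Bigr)^2
 =\frac14+\frac12\Bigl(\frac{\ES(P)}{\ES(P)+s}\Bigr)^2 .
 \label{eq:scale}
\end{equation}
A forecaster with a predictive distribution obtains it by bisection.

\begin{theorem}[A score whose slope depends only on shape]
\label{thm:three}
\leavevmode
\begin{enumerate}
\item For every $P\in\PP_1$, equation \eqref{eq:scale} has exactly one
 positive root, and the expectation of \eqref{eq:score} is minimized over
 $(0,\infty)^3$ at $(\VaR(P),\ES(P),s(P))$ only.
 Condition~\ref{cond:cont} holds for every $P_0$.
\item Multiplying the loss by $\lambda>0$ multiplies the three functionals
 by $\lambda$ and leaves $\theta$ unchanged, and
 $S(\lambda v,\lambda e,\lambda s;\lambda y)=\lambda S(v,e,s;y)$.
\item For forecasters $A$ and $B$, write the score difference as $c+D(y)$
 with $c=h_A(v_A)-h_B(v_B)$, and let
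 $H=\frac32|v_A-v_B|+|s_A-s_B|$. Then $D(y)=0$ for
 $y\le\min\{v_A,v_B\}$, and for every $y$,
 \begin{equation}
  \Bigl|D(y)-\frac{\theta_A^2-\theta_B^2}{2\tau}\,(y-v_B)_+\Bigr|\le\frac H\tau .
  \label{eq:range}
 \end{equation}
\end{enumerate}
\end{theorem}

By \eqref{eq:range}, the difference is bounded above exactly when
$\theta_A\le\theta_B$, that is, when $e_A/s_A\ge e_B/s_B$. The level of the
ES forecast plays no role. If the two predictive distributions differ only
in scale, then $\theta_A=\theta_B$ and the pair is comparable, however far
apart the ES forecasts are.

Three is the least number for which this can happen under
Condition~\ref{cond:cont}. If $P_0$ is a Student-$t$ law with a finite mean,
its whole scale family lies in $\PP_0$. By Theorem~\ref{thm:two}, no two
distinct members are comparable under any report of two numbers.

\subsection{Certification over all days}

Let the forecasts for round $t$ be measurable with respect to the
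information $\G_t$ available before $y_t$. Write $d_t=c_t+D_t$ and $H_t$ as
in Theorem~\ref{thm:three}, and
$\Dbar_t=t^{-1}\sum_{i\le t}\E[d_i\mid\G_i]$. We use two results of
\citet[Theorems~1 and~2]{coelho2026}. They concern a confidence sequence
$(L_t,U_t)$ built from the stakes $2^{-j}\lambda_0$, $j=0,\ldots,K-1$.

First, if each $D_t$ lies in a bounded $\G_t$-measurable interval containing
zero, the sequence covers $\Dbar_t$ for all $t$ with probability at least
$1-\delta$. Second, suppose that these intervals lie in $[-r,r]$ and that
$\Pr(D_t\ne0\mid\G_t)\le\pi$. Suppose also that
\begin{equation}
 \delta\le\tfrac12,\qquad t\ge4,\qquad \lambda_0\ge1/(4r),\qquad
 2^{K-1}\ge\lambda_0r\sqrt t .
 \label{eq:grid}
\end{equation}
Let $\beta\in(0,1)$ and $\ell=\log(2K/\delta)+\log(2/\beta)$. If
$\Dbar_t\le-\Delta<0$ almost surely and
$t\ge(96r^2\pi/\Delta^2+22r/\Delta)\ell$, then $\Pr(U_t<0)\ge1-\beta$.

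\begin{corollary}[Certifying the less conservative ES]
\label{cor:certify}
Let the forecasts be scored by \eqref{eq:score}.
\begin{enumerate}
\item If $\theta_{A,t}=\theta_{B,t}$ for all $t$, the sequence computed with
 the ranges $|D_t|\le H_t/\tau$ covers $\Dbar_t$ for all $t$ with
 probability at least $1-\delta$, whatever the law of the losses.
\item Suppose in addition that $H_t\le H$, that each VaR forecast is
 exceeded with conditional probability at most $C\tau$, and that
 \eqref{eq:grid} holds with $r=H/\tau$. If $\Dbar_t\le-\Delta$ almost
 surely, then $U_t<0$ with probability at least $1-\beta$ once
 \[
  \tau t\ge\ell\Bigl(96\,C\,\frac{H^2}{\Delta^2}+22\,\frac H\Delta\Bigr).
 \]
\item If only $\theta_{A,t}\le\theta_{B,t}$ for all $t$, replace $D_t$ by
 $\max\{D_t,-B_t\}$ for any finite $\G_t$-measurable $B_t\ge0$. The
 resulting $U_t$ exceeds $\Dbar_t$ for all $t$ with probability at least
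 $1-\delta$.
\end{enumerate}
\end{corollary}

The quantity $\tau t$ is the nominal number of exceedances. Thus the sample
size bound that \citep{coelho2026} proves for intervals and quantiles holds
for these ES forecasters too, with no bound on losses and no selection of
days. Items~1 and~2 apply, for example, to an exponentially weighted
volatility model against a GARCH model when both have zero mean and normal
innovations. Item~3 covers a forecaster with a more dispersed tail, in the
following sense.

\begin{proposition}[Heavier tail shapes have smaller slope]
\label{prop:shape}
Let two laws in $\PP_1$ both satisfy $\ES\le4\VaR$. If $Y_A/\E Y_A$
dominates $Y_B/\E Y_B$ in the convex order, then their reports satisfy
$\theta_A\le\theta_B$.
\end{proposition}

A zero-mean Student-$t$ forecast with $\ES\le4\VaR$ and a zero-mean normal
forecast are ordered in this way (Appendix~\ref{app:shape}). The first can
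therefore be certified as better than the second over all days, whichever
has the larger volatility on each day.

\subsection{The degree of homogeneity}

Differences of \eqref{eq:fz0} do not depend on the unit of the loss, whereas
those of \eqref{eq:score} are proportional to it. This cannot be avoided by
asking for more numbers.

\begin{proposition}[Degree one is necessary]
\label{prop:degree}
Assume Condition~\ref{cond:cont}, with each $S(a,\cdot)$ locally bounded.
Suppose that to each $a\in\A$ there corresponds a forecast $a^*$, the report
for doubled losses, such that $d_{a^*,b^*}(2y)=2^\gamma d_{a,b}(y)$ for all
$a,b\in\A$ and all $y$. If $d_{a^*,a}$ is bounded for every $a\in\A$, then
$\gamma\ge1$.
\end{proposition}

\section{Parametric forecasters}
\label{sec:param}

Forecasters may also disagree on location, skewness or degrees of freedom.
Call a family $\{P_\omega:\omega\in O\}\subset\PP_1$, with $O\subseteq\R^p$
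open, \emph{smooth and identifiable} if it has three properties. The laws
$P_\omega$ are distinct. The functions $\ES(P_\omega)$ and $\E_\omega f(y)$,
for every bounded measurable $f$, are twice continuously differentiable in
$\omega$. At each $\omega$ and in each nonzero direction, $\E_\omega f(y)$
has a nonzero derivative for some bounded $f$.

\begin{theorem}[Finitely many numbers for a parametric family]
\label{thm:param}
Let the family be smooth and identifiable, and let $\Omega\subset O$ be
compact. There are a bounded function $f:\R\to\R^m$ and a score for
$(\VaR,\ES,\E f)$ such that
\begin{enumerate}
\item the score is strictly consistent on all of $\PP_1$ and satisfies
 Condition~\ref{cond:cont};
\item the score difference between the reports of $P_\omega$ and
 $P_{\omega'}$ is bounded for all $\omega,\omega'\in\Omega$.
\end{enumerate}
\end{theorem}

Only the forecasts are parametric here; the law of the losses is
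unrestricted. In this construction and in that of Section~\ref{sec:three},
the forecasts comparable with a given one form a hypersurface.
Theorem~\ref{thm:finite} shows that they cannot fill an open set of reports.

\section{Discussion}
\label{sec:discussion}

The asymmetry found in \citep{coelho2026} has two parts. That pairs of
forecasts are typically not comparable in both directions is unavoidable:
this holds for every continuous finite report of ES. That the direction is
set by the level of the ES forecast is a consequence of reporting only two
numbers. With three, it can be set by the shape of the tail. A supervisor
who wants a strictly consistent score and two-sided comparisons, with no
assumption on losses, can use \eqref{eq:score} for models that share a
shape. Arbitrary models require more than any continuous finite report, and
the tail quantile function is enough.

A certificate under \eqref{eq:score} is a statement about expected scores.
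It does not say that the winner's ES is nearer to the true ES, which an
unseen loss can always make larger than both forecasts. The quantile score
also has bounded differences, but it ignores the ES forecast. The point of
\eqref{eq:score} is that one score, fixed in advance, gives both strict
consistency for ES over all of $\PP_1$ and bounded differences within every
scale family.

We have not studied the finite-sample power of \eqref{eq:score}, and its
constants were chosen for a short proof. Nor have we determined the least
number of forecasts for parametric families other than scale families. The
first open case is that of location and scale.

\appendix

\section{Proofs}
\label{app:proofs}

We write $\mu[f]$ for the integral of $f$ under a signed measure $\mu$. The
class $\PP_0$ is convex. For $Q\in\PP_0$ and a finite-dimensional subspace
$F\subset\V$, the set $\{u\in F:Q+u\in\PP_0\}$ is open in $F$. Under
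Condition~\ref{cond:cont}, $\Gamma(Q+u)$ is continuous on this set. Any
signed measure $\mu$ with a bounded density relative to $P_0$ is a linear
combination of members of $\PP_0$. Hence $\Sbar(a,\mu)=\mu[S(a,\cdot)]$ is
defined, linear in $\mu$ and continuous in $a$. The level sets
$L_b=\Gamma^{-1}(b)$ are convex, since a report that minimizes the expected
score under two laws does so under their mixtures. Each finite-dimensional
subspace of $\V$ is given some Euclidean norm $|\cdot|$.

\subsection{Proof of Lemma~\ref{lem:block}}

Let $d$ be the difference on a round on which it is not essentially bounded
above, and let $P$ be the law of the loss on that round. Replace $P$ by
$(1-\varepsilon)P+\varepsilon P_0(\cdot\mid d>M)$. For small $\varepsilon$
this law is in $\PP_0$ for every $M$. For $M$ large, the sum of the expected
differences is nonnegative. The law of the sample moves by at most
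$\varepsilon$ in total variation, so the original rejection probability is
at most $\delta+\varepsilon$. In the i.i.d.\ case make the replacement on
every round, which gives $\delta+T\varepsilon$. Let $\varepsilon\to0$.

\subsection{Proof of Lemma~\ref{lem:flat}}

We use two classical theorems. The Borsuk--Ulam theorem states that a
continuous map from a sphere centred at zero in $\R^{k+1}$ to $\R^k$ takes
the same value at some antipodal pair \citep{matousek2003}. Straszewicz's
theorem states that every extreme point of a compact convex set in $\R^n$ is
a limit of exposed points \citep[Theorem~18.6]{rockafellar1970}.

For $Q\in\PP_0$ let
\[
 N_Q=\{u\in\V:\;Q+tu\text{ and }Q-tu\text{ lie in }L_{\Gamma(Q)}
 \text{ for some }t>0\}.
\]
This is a linear subspace, because $L_{\Gamma(Q)}$ is convex.

\paragraph{Step 1: $N_Q$ has codimension at most $k$.}
Let $F\subset\V$ have dimension $k+1$. By the Borsuk--Ulam theorem on a
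small sphere in $F$, there is a nonzero $u\in F$ with
$\Gamma(Q+u)=\Gamma(Q-u)$. Convexity of the level sets shows that the common
value is $\Gamma(Q)$, so $u\in N_Q$. Thus $N_Q$ meets every subspace of
dimension $k+1$ nontrivially.

\paragraph{Step 2: a level set that meets a transversal in one point.}
Choose $Q^\circ\in\Gamma^{-1}(U)$ for which the codimension $j$ of
$N_{Q^\circ}$ is largest, and let $F$ be a complement of $N_{Q^\circ}$ in
$\V$. We claim that there is $Q\in\PP_0\cap(Q^\circ+F)$ with
$b:=\Gamma(Q)\in U$ and
\begin{equation}
 L_b\cap(Q+F)=\{Q\}.
 \label{eq:single}
\end{equation}
If $j=0$, take $Q=Q^\circ$. Otherwise let $B\subset F$ be a closed ball
around zero with $Q^\circ+B\subset\Gamma^{-1}(U)$. On $B$ define the concave
function $G(u)=\min_a\Sbar(a,Q^\circ+u)$. Consistency gives
\[
 \Sbar\bigl(\Gamma(Q^\circ+u'),u'-u\bigr)\le G(u')-G(u)
 \le\Sbar\bigl(\Gamma(Q^\circ+u),u'-u\bigr).
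\]
By Condition~\ref{cond:cont}, $G$ is therefore continuous on $B$ and
differentiable in its interior. Its tangent at $u$ is the affine function
$\Sbar(\Gamma(Q^\circ+u),Q^\circ+\cdot)$. By strict consistency, this
tangent touches $G$ at $u'$ if and only if
$\Gamma(Q^\circ+u')=\Gamma(Q^\circ+u)$.

Consider the compact convex set
\[
 \mathcal K=\{(u,z):u\in B,\ \min\nolimits_BG-1\le z\le G(u)\}.
\]
The point $(0,G(0))$ is extreme in $\mathcal K$. Otherwise $G$ would be
affine on a segment $[-u,u]$ with $u\ne0$ and would coincide there with its
tangent at zero. This would put $u$ in $F\cap N_{Q^\circ}=\{0\}$.

By Straszewicz's theorem, $\mathcal K$ has an exposed point close to
$(0,G(0))$. It must be of the form $(u,G(u))$ with $u$ in the interior of
$B$. The only supporting hyperplane at such a point is the tangent plane, so
the tangent at $u$ touches $G$ nowhere else in $B$. With $Q=Q^\circ+u$, the
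level set $L_b$ thus meets $Q^\circ+B$ only at $Q$. Since $L_b$ is convex,
\eqref{eq:single} follows.

\paragraph{Step 3: this level set is flat.}
Let $N=N_Q$. By \eqref{eq:single}, $N\cap F=\{0\}$, and by the choice of $j$
the codimension of $N$ is at most $j$. Hence $\V=F\oplus N$.

Suppose that $Q+f+n\in L_b$ with $f\in F$ and $n\in N$. Choose $t>0$ with
$Q-tn\in L_b$. The convex combination of these two laws with weights
$t/(1+t)$ and $1/(1+t)$ is $Q+tf/(1+t)$, so $f=0$ by \eqref{eq:single}. Thus
$L_b\subseteq Q+N$.

It follows that $N_{Q'}\subseteq N$ for every $Q'\in L_b$. Since
$Q'\in\Gamma^{-1}(U)$, the codimension of $N_{Q'}$ is at most $j$, and so
$N_{Q'}=N$. Now let $R\in\PP_0\cap(Q+N)$. The points of the segment $[Q,R]$
that lie in $L_b$ form a closed set, by continuity of $\Gamma$. They also
form a relatively open set, because $R-Q\in N_{Q'}$ at each such point $Q'$.
The set contains $Q$, so it contains $R$.

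\subsection{Proof of Theorem~\ref{thm:finite}}

Take $b$, $Q$ and $N$ from Lemma~\ref{lem:flat}. Let $F$ be a complement of
$N$, and let $\Pi$ be the projection of $\V$ onto $F$ along $N$. Choose
$\eta>0$ so that every $f\in F$ with $|f|\le\eta$ satisfies $Q-f\in\PP_0$,
$Q-f\ge Q/2$ and $\Gamma(Q-f)\in U$.

\paragraph{Step 1: large losses that leave the report unchanged.}
For $n\ge1$ let
\[
 R_n=P_0(\cdot\mid n<y\le n+1),\qquad f_n=\Pi(R_n-Q),\qquad
 \varepsilon_n=\min\{1/4,\ \eta/|f_n|\},
\]
with $\eta/0=\infty$, and set
\begin{equation}
 Q_n=Q-\varepsilon_nf_n+\varepsilon_n(R_n-Q).
 \label{eq:Qn}
\end{equation}
Then $Q_n$ has total mass one and a bounded density, and $Q_n\ge Q/4$. Also
$Q_n(y>0)\ge(Q-\varepsilon_nf_n)(y>0)>\tau$. So $Q_n\in\PP_0$. Since
$\Pi(Q_n-Q)=0$, Lemma~\ref{lem:flat} gives $Q_n\in L_b$.

\paragraph{Step 2: the limit leaves the level set.}
Because $|\varepsilon_nf_n|\le\eta$, the mean of $Q_n$ is at least
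$\varepsilon_nn-C$, with $C$ independent of $n$. It is at most
$\ES(Q_n)=e(b)$. Hence
\begin{equation}
 \varepsilon_n=O(1/n).
 \label{eq:eps}
\end{equation}
In particular $|\varepsilon_nf_n|=\eta$ for all large $n$. Along a
subsequence, to which we now pass, $\varepsilon_nf_n\to f\in F$ with
$|f|=\eta$. By \eqref{eq:Qn} and \eqref{eq:eps}, $Q_n\to P:=Q-f$ in total
variation. We have $\Gamma(P)\in U$, and $\Gamma(P)\ne b$ because
$f\notin N$. This proves item~1.

\paragraph{Step 3: a rival with smaller ES.}
The quantile functions of the $Q_n$ are positive on $(1-\tau,1)$ and
converge there to that of $P$. Fatou's lemma gives $\ES(P)\le e(b)$.

Let $v=\VaR(P)$. Obtain $R\in\PP_0$ by mixing $P$ with a small amount of
$P(\cdot\mid y\le v)$, so that $R[(y-v)_+]<P[(y-v)_+]$. For $t\in(0,1)$ put
$P_t=(1-t)P+tR$ and $a_t=\Gamma(P_t)$. By \eqref{eq:ru},
\[
 e(a_t)\le v+\tau^{-1}P_t[(y-v)_+]<\ES(P)\le e(b).
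\]
Consistency at $P_t$, and then at $R$, gives
\[
 (1-t)\{\Sbar(a_t,P)-\Sbar(\Gamma(P),P)\}
 \le t\{\Sbar(\Gamma(P),R)-\Sbar(\Gamma(R),R)\}.
\]
The right-hand side tends to zero with $t$, while
$\Sbar(\Gamma(P),P)<\Sbar(b,P)$. So we can fix $t$ small enough that
$a=a_t\in U$ and $P[d_{a,b}]<0$.

\paragraph{Step 4: growth of the difference.}
Write $d=d_{a,b}$. Since $b$ is correct under $Q_n$, we have $Q_n[d]\ge0$.
By \eqref{eq:Qn},
\[
 \varepsilon_nR_n[d]\ge-(Q-\varepsilon_nf_n)[d]+\varepsilon_nQ[d]
 \longrightarrow-P[d]>0 .
\]
Together with \eqref{eq:eps}, this is \eqref{eq:growth}.

\subsection{Proof of Corollary~\ref{cor:meagre}}

Let $C_m$ be the set of pairs with $|d_{a,b}|\le m$ almost everywhere.
Equivalently, $|\Sbar(a,\mu)-\Sbar(b,\mu)|\le m$ for every probability
measure $\mu$ with a bounded density relative to $P_0$. Hence $C_m$ is
closed. If it contained a product $U\times U'$ of nonempty open sets, then
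$|d_{a,b}|\le2m$ almost everywhere for all $a,b\in U$. This contradicts
Theorem~\ref{thm:finite}.

\subsection{Proof of Theorem~\ref{thm:two}}

\paragraph{Step 1: the level sets.}
We first recover VaR from the report, by an argument used for Bayes risks in
\citep{frongillo2021}. If $P,P'\in L_b$, their midpoint lies in $L_b$; let
$v$ be its VaR. The values of $v+\tau^{-1}\E(y-v)_+$ under $P$ and $P'$ are
both at least $e(b)$, and they average to $e(b)$. So $v$ attains the minimum
in \eqref{eq:ru} for both laws, and $\VaR(P)=\VaR(P')=v$.

Let $Q\in\PP_0$ have $(\VaR,\ES)=(v,e)$. The laws in $\PP_0$ with this pair
are those in $Q+N^v$, where
\[
 N^v=\{u\in\V:\;u(y>v)=0,\ u[(y-v)_+]=0\}
\]
has codimension two. We have shown that $N_Q\subseteq N^v$. Step~1 of the
proof of Lemma~\ref{lem:flat} now gives $k\ge2$, and $N_Q=N^v$ for every $Q$
if $k=2$. In that case $\Gamma$ is locally constant, hence constant, on each
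segment in $\PP_0\cap(Q+N^v)$. So $\Gamma$ and $(\VaR,\ES)$ have the same
level sets. From now on $k=2$ and we label reports by $(v,e)$. Every pair
with $0<v<e$ occurs in $\PP_0$.

\paragraph{Step 2: a first-order condition.}
This step is a form of Osband's principle \citep{osband1985,fissler2016}
that needs no differentiability. Fix $Q$ with pair $(v,e)$ and a complement
$F$ of $N^v$. Let $(v',e')\to(v,e)$, and put $\rho=|v'-v|+|e'-e|$. The
equations
\[
 (Q+f)(y>v')=\tau,\qquad (Q+f)[(y-v')_+]=\tau(e'-v')
\]
are linear in $f\in F$. Their matrix is continuous in $v'$ and invertible at
$v$. Their residual at $f=0$ is $O(\rho)$, since $Q$ has a locally bounded
Lebesgue density. So they have a solution with $|f|=O(\rho)$, and $Q+f$ is a
law in $\PP_0$ with pair $(v',e')$.

Let $\Lambda(\mu)=\Sbar((v',e'),\mu)-\Sbar((v,e),\mu)$. By
Condition~\ref{cond:cont}, $\Lambda(\mu)\to0$ for each fixed $\mu$, and
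hence uniformly on the unit sphere of $F$. Consistency gives
$\Lambda(Q)\ge0\ge\Lambda(Q+f)$, so that
$0\le\Lambda(Q)\le-\Lambda(f)=o(\rho)$. For $n\in N^v$ there is $t>0$, not
depending on $(v',e')$, with $\Lambda(Q\pm tn)\ge0$. Thus
$|\Lambda(n)|\le\Lambda(Q)/t$, and
\begin{equation}
 \Lambda(\mu)=o(\rho)\qquad\text{for each fixed signed measure }\mu\in Q+N^v .
 \label{eq:osband}
\end{equation}

\paragraph{Step 3: the slope depends on $e$ only.}
Fix $z$ larger than the VaR of both $a$ and $b$. Choose two signed measures
with bounded densities relative to $P_0$. The first, $u$, is carried by
$(z,\infty)$ and has mass zero and first moment $\tau$. The second, $R$, has
mass $1-\tau$ on $(-\infty,0)$, vanishes on $[0,z]$, and has mass $\tau$ and
first moment zero on $(z,\infty)$. If $Q$ has pair $(v,e)$ with
$0<v<\min\{z,e\}$, then $R+eu\in Q+N^v$. On this region define
\[
 \sigma(v,e)=\Sbar((v,e),u),\qquad \Psi(v,e)=\Sbar((v,e),R+eu).
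\]
In the notation of Step~2,
\[
 \Psi(v',e')-\Psi(v,e)=\Lambda(R+eu)+(e'-e)\{\sigma(v,e)+\Lambda(u)\}.
\]
By \eqref{eq:osband}, $\Psi$ is differentiable with gradient $(0,\sigma)$.
Hence $\Psi$ depends on $e$ only, and so does
$\sigma=\partial\Psi/\partial e$.

\paragraph{Step 4: monotonicity.}
For small $t\ne0$, the law $Q+tu$ has pair $(v,e+t)$. Strict consistency at
$Q$ and at $Q+tu$ gives $t\{\sigma(e+t)-\sigma(e)\}<0$. This holds at every
$e>0$, so $\sigma$ is strictly decreasing. Therefore
$u[d_{a,b}]=\sigma(e(a))-\sigma(e(b))>0$ for every admissible $u$.

We may add to $u$ any multiple of a measure $n$ on $(z,\infty)$ with bounded
density, zero mass and zero first moment. Positivity forces $n[d_{a,b}]=0$
for all such $n$. Hence $d_{a,b}(y)=c_0+c_1y$ almost everywhere on
$(z,\infty)$, and $c_1\tau=u[d_{a,b}]>0$.

\subsection{Proof of Theorem~\ref{thm:three}}

For $z>0$,
\begin{equation}
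 h'(z)=1-\frac{s^2}{(z+s)^2}+\frac{\theta^2}2\in\Bigl(0,\frac32\Bigr).
 \label{eq:hprime}
\end{equation}

\paragraph{Step 1: minimizing over $v$ and $e$.}
The expected score equals $h(v)+\tau^{-1}\int_v^\infty h'(z)P(y>z)\,dz$. It
is locally absolutely continuous in $v$, with derivative
$h'(v)\{1-P(y>v)/\tau\}$. This is negative below $\VaR(P)$ and positive
above it. So for all $e$ and $s$ the unique minimizer is $v=\VaR(P)$. With
$m=\ES(P)$, the minimum is
\[
 \E h(Y)=\E\frac{Y^2}{Y+s}+\frac s4+\frac{\theta^2m+(1-\theta)^2s}2 .
\]
For fixed $s$, the map $e\mapsto\theta$ is a bijection of $(0,\infty)$ onto
$(0,1)$. The last term is minimized only at $\theta=s/(m+s)$, that is, at
$e=m$. It remains to minimize
\[
 J(s)=\E\frac{Y^2}{Y+s}+\frac s4+\frac{ms}{2(m+s)} .
\]

\paragraph{Step 2: minimizing over $s$.}
The last term of $J$ is concave, so uniqueness needs an argument. Put
$\xi=Y/(Y+s)$ and $x=m/(m+s)$, both in $(0,1)$. Differentiation under the
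expectation gives
\begin{equation}
 J'(s)=\frac14+\frac{x^2}2-\E\xi^2,\qquad
 sJ''(s)=2\E[\xi^2(1-\xi)]-x^2(1-x).
 \label{eq:J}
\end{equation}
Thus $J'$ tends to $-1/4$ as $s\to0$ and to $1/4$ as $s\to\infty$, and its
zeros are the roots of \eqref{eq:scale}. Note that
$\E[\xi/(1-\xi)]=m/s=x/(1-x)$. At a zero of $J'$, the Cauchy--Schwarz
inequality yields
\[
 \E[\xi^2(1-\xi)]\,\frac{x}{1-x}\ge(\E\xi^{3/2})^2\ge(\E\xi^2)^2
 =\Bigl(\frac14+\frac{x^2}2\Bigr)^2\ge\frac{x^2}2 .
\]
Hence $sJ''(s)\ge x(1-x)-x^2(1-x)>0$ at every zero. So $J'$ has exactly one
zero, is negative before it and is positive after it. This proves strict
consistency.

For mixtures of finitely many laws in $\PP_0$, VaR, ES and each value
$J'(s)$ are continuous in the weights. Since $J'$ changes sign once, its
zero is continuous as well. The expected score is continuous in $(v,e,s)$ by
dominated convergence. This completes item~1. Item~2 is immediate from
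\eqref{eq:score} and \eqref{eq:scale}.

\paragraph{Step 3: the difference.}
Clearly $D(y)=0$ for $y\le\min\{v_A,v_B\}$. For $y>0$,
\[
 \tau D(y)=\int_0^y\{\ind(z>v_A)-\ind(z>v_B)\}\,h_A'(z)\,dz
 +\int_0^y\ind(z>v_B)\{h_A'(z)-h_B'(z)\}\,dz .
\]
By \eqref{eq:hprime}, the first integral is at most $\frac32|v_A-v_B|$ in
absolute value. In the second,
\[
 h_A'(z)-h_B'(z)=\frac{\theta_A^2-\theta_B^2}2
 +\Bigl\{\frac{s_B^2}{(z+s_B)^2}-\frac{s_A^2}{(z+s_A)^2}\Bigr\}.
\]
The term in braces has constant sign, and its integral over $(0,\infty)$ is
$s_B-s_A$. This gives \eqref{eq:range}.

\subsection{Remaining proofs for Section~\ref{sec:three}}
\label{app:shape}

\paragraph{Corollary~\ref{cor:certify}.}
If $\theta_{A,t}=\theta_{B,t}$, then $|D_t|\le H_t/\tau$ by
\eqref{eq:range}, and $D_t\ne0$ requires an exceedance of the smaller VaR
forecast. Items~1 and~2 are the quoted results, with $r=H/\tau$ and
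$\pi=C\tau$. In item~3, \eqref{eq:range} gives $D_t\le H_t/\tau$. The
truncated deviations lie in $[-B_t,H_t/\tau]$ and are at least $D_t$. An
upper bound for the average conditional mean of the truncated differences is
therefore one for $\Dbar_t$.

\paragraph{Proposition~\ref{prop:shape}.}
Since $\theta$ is invariant under scaling, assume $\E Y_A=\E Y_B=1$. Both
tail variables are then at least $1/4$. The function $y\mapsto y^2/(y+s)^2$
is concave on $[s/2,\infty)$, which contains $[1/4,\infty)$ when $s\le1/2$.
By \eqref{eq:J} and Jensen's inequality, $J_B'(1/2)\ge1/4-2/9>0$, so
$s_B<1/2$. The convex order then gives $J_A'(s_B)\ge J_B'(s_B)=0$. Hence
$s_A\le s_B$ and $\theta_A\le\theta_B$.

For the example, write a Student-$t$ variable as $ZW$, with $Z$ standard
normal and $W>0$ independent of $Z$. The density of $\log|Z|$ is
log-concave. Adding an independent variable to one with a log-concave
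density increases it in the dispersive order
\citep[Section~3.B]{shaked2007}. So the ratio of the Student-$t$ quantile to
the normal quantile is nondecreasing on $(1/2,1)$. Consequently the normal
law has the smaller ratio $\ES/\VaR$. Also, the difference of the quantile
functions of $Y_A/\E Y_A$ and $Y_B/\E Y_B$ changes sign at most once, from
negative to positive, which implies the convex order.

\paragraph{Proposition~\ref{prop:degree}.}
Let $d=d_{a,b}$ for a pair given by Theorem~\ref{thm:finite}. The function
$d-d_{a^*,b^*}$ is bounded, so $|d(2y)|\le2^\gamma|d(y)|+C$ for some $C$ and
all $y$. Suppose $\gamma<1$, and put $\lambda=\max\{2^\gamma,3/2\}<2$. The
suprema $m_i$ of $|d|$ over $[2^i,2^{i+1}]$ are finite and satisfy
$m_{i+1}\le\lambda m_i+C$. Hence $m_i=O(\lambda^i)$ and $d(y)=o(y)$ as
$y\to\infty$, which contradicts \eqref{eq:growth}.

\subsection{Proof of Theorem~\ref{thm:param}}

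\paragraph{Step 1: on the family, ES is a function of bounded moments.}
At each point of $\Omega$, finitely many bounded functions have expectations
with a jointly injective derivative. These expectations are then jointly
injective on an open neighbourhood of the point. Cover $\Omega$ by finitely
many such neighbourhoods. The pairs $(\omega,\omega')\in\Omega^2$ that do
not lie in a common one form a compact set disjoint from the diagonal.
Finitely many further bounded functions separate all these pairs. Collect
all the functions in $f:\R\to\R^m$. Then $u(\omega)=\E_\omega f$ is a
homeomorphism of $\Omega$ onto its image and has an injective derivative at
each point of $\Omega$.

By the inverse function theorem, each point of $u(\Omega)$ has a
neighbourhood in $\R^m$ carrying a $C^2$ map $r$ into $O$ with
$r(u(\omega))=\omega$ whenever $\omega\in\Omega$ and $u(\omega)$ lies in
that neighbourhood. Glue the functions $\ES(P_{r(\cdot)})$ by a smooth
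partition of unity. This gives a compactly supported $C^2$ function $g$ on
$\R^m$ with $g(u(\omega))=\ES(P_\omega)$ for all $\omega\in\Omega$.

\paragraph{Step 2: the score.}
Let $\varphi(x)=-\log\{1+\exp(-x)\}$, so that $0<\varphi'<1$ and
$\varphi''<0$. Choose $C$ with $2C>\sup\|\nabla^2g\|$, and put
\[
 \Phi(u,e)=\varphi(e-g(u))-C|u|^2 .
\]
Its second derivative in the direction $(w,x)\in\R^m\times\R$ is
\[
 \varphi''\cdot(x-\nabla g\cdot w)^2-\varphi'\cdot w^\top\nabla^2g\,w-2C|w|^2 ,
\]
which is negative unless $(w,x)=0$. So $\Phi$ is strictly concave. Following
the tangent-plane construction of \citet{savage1971} and
\citet{fissler2016}, define
\[
 S(v,e,u;y)=\Phi(u,e)+\nabla_u\Phi(u,e)\cdot\{f(y)-u\}
 +\varphi'(e-g(u))\Bigl\{v+\frac{(y-v)_+}\tau-e\Bigr\}.
\]
Let $P\in\PP_1$. Since $\varphi'>0$, \eqref{eq:ru} shows that the expected
score is minimized over $v$ only at $\VaR(P)$. The minimum is the tangent
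plane of $\Phi$ at $(u,e)$, evaluated at $(\E_Pf,\ES(P))$. By strict
concavity it is smallest only when $(u,e)=(\E_Pf,\ES(P))$. The report and
the expected score are continuous, so Condition~\ref{cond:cont} holds.

For the report of any $P_\omega$ with $\omega\in\Omega$ we have $e=g(u)$, so
the coefficient of $(y-v)_+$ is the constant $\varphi'(0)/\tau$. Since $f$
is bounded and $|(y-v)_+-(y-v')_+|\le|v-v'|$, the difference of two such
scores is bounded.

\end{document}
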